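# Widest and maximum-margin solutions of the spherical perceptron at large negative margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random constraints the wide flat minima of the negative spherical perceptron can sustain. The patterns are Gaussian, the margin $\kappa$ is below a sufficiently negative absolute constant, and the dimension tends to infinity first. We measure the constraint density $\alpha$ through $\lambda=\alpha\Phi(\kappa)$, with $\Phi$ the Gaussian distribution function, so that capacity lies at $\lambda\sim\ln|\kappa|$. We prove that solutions whose local entropy is finite and monotonic exist up to
$$\lambda=\ln\ln|\kappa|+O(\ln\ln\ln|\kappa|)$$
and no further. Below this threshold we construct such a solution on a small circle of solutions, whose symmetry forces monotonicity. Above it, every point of the sphere is enclosed by an empty shell. We also prove that the maximum-margin solution, the usual probe of this transition, is already non-monotonic at values of $\lambda$ that vanish as $\kappa\to-\infty$. The maximum-margin estimate can therefore be improved by a diverging factor, but the best possible improvement reaches only a vanishing fraction of capacity.

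## I. Introduction

The loss landscape of a neural network contains minima of very different shapes. A standard way to distinguish them is the *local entropy*, the log-volume of the solutions at a given distance from a reference configuration [1–3]. A minimum is called flat if this quantity is nearly maximal at small distances, and wide if it keeps growing with the distance. The density at which wide minima disappear is the *local entropy (LE) transition*.

Baldassi, Malatesta, Perugini and Zecchina [4] carried this program over to a non-convex model with continuous weights, the negative spherical perceptron. They located the transition by a replica computation around the maximum-margin solution. Any particular choice of reference gives only a lower estimate of the density at which the last wide minimum disappears. It is therefore natural to ask how much a better choice can gain.

Here we answer this question for large negative margin, with matching upper and lower bounds and without any replica ansatz. The main difficulty is the lower bound. Monotonicity is destroyed by arbitrarily small errors, so estimates of the local entropy are not enough to establish it. We obtain it from a symmetry instead.

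Section II recalls the predicted phenomenology, and Section III defines the model and reviews earlier work. Section IV presents the construction and Section V the matching obstruction. Section VI treats the maximum-margin solution, and Section VII concludes. Complete proofs are in the Appendices.

## II. Overview of the predicted phenomenology

The picture proposed in [4] for the spherical model rests on replica computations and simulations at moderate margins. Three of its features concern us.

First, raising the margin of the reference raises its local entropy at small distances. The threshold $\alpha_{\rm LE}$ is accordingly defined as the density at which the profile of the maximum-margin solution stops being monotonic.

Second, a monotonic profile is read as a sign that the reference lies in a region of solutions extending to large scales.

Third, beyond $\alpha_{\rm LE}$ solutions are predicted to keep neighbours at all distances until capacity. This is offered as a reason why algorithms cross $\alpha_{\rm LE}$ with continuous weights but not with binary ones.

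The appendices of [4] report two anomalies. With one step of replica symmetry breaking, raising the margin of the reference seems to make its profile non-monotonic. Moreover, at $\kappa=-2.5$ the maximum-margin method gives $\alpha_{\rm LE}\simeq195$, whereas a method based on coupled replicas gives about $280$. Our results show that at large $|\kappa|$ the maximum-margin solution really does lose monotonicity long before other solutions do.

## III. The model

We are given $P=\lfloor\alpha N\rfloor$ independent standard Gaussian patterns $\xi^\mu\in\mathbb R^N$. We normalize the weights to the unit sphere and put $k=-\kappa>0$. After changing the sign of the patterns, $w$ is a *solution* if
$$\xi^\mu\cdot w\le k,\qquad \mu=1,\dots,P. \tag{1}$$
A smaller threshold in (1) means a larger margin. With $H(x)=\Phi(-x)$, we use throughout
$$\lambda=\alpha H(k),\qquad \ell=\ln\ln k .$$
A fixed configuration violates about $\lambda N$ constraints.

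For a reference $\tilde w$ and an overlap $q\in(-1,1)$, let $V(\tilde w,q)$ be the fraction of the shell $\{w: w\cdot\tilde w=q\}$ occupied by solutions. The local entropy is
$$\mathcal S(\tilde w,q)=\mathcal S_{\max}(q)+\frac1N\ln V(\tilde w,q),\qquad \mathcal S_{\max}(q)=\tfrac12\ln(1-q^2). \tag{2}$$
Up to an additive constant and a vanishing correction, this is the quantity of [4] at distance $d=(1-q)/2$. Elsewhere in this paper distances are Euclidean.

"With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $k$ and $\alpha$. The three theorems assume $k\ge k_0$, a large absolute constant.

A *sampling measure* is a pattern-dependent law $P_\xi$ for the reference. We call it **wide** if, for every $\delta>0$, w.h.p. $\tilde w\sim P_\xi$ is a solution, $V(\tilde w,q)>0$ for all $q\in(-1,1)$, and
$$\mathcal S(\tilde w,q')\ge \mathcal S(\tilde w,q)-\delta\qquad\text{whenever } e^{-k}\le q'\le q<1. \tag{3}$$
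Since $\delta$ is arbitrary at fixed $k$, the profile is exactly non-decreasing in the distance in the thermodynamic limit. The cutoff $e^{-k}$ leaves out a tiny window near $d=1/2$, where the main maximum lies. We write $\alpha_{\rm W}(\kappa)$ for the supremum of the densities at which a wide measure exists.

### A. Related work

The replica phase diagram of the model was obtained in [5] and completed in [6]. Ref. [7] predicts a star-shaped space of solutions at low density. Montanari, Zhong and Zhou [8] proved that capacity lies at $\lambda=(1+o(1))\ln k$, and that a linear program finds solutions up to $\lambda=1+o(1)$. Huang, Sellke and Sun [9] characterize what Lipschitz algorithms achieve in perceptron models. These works do not locate the disappearance of monotonic profiles.

The closest rigorous study of such profiles is by Barbier, El Alaoui, Krzakala and Zdeborová [10]. It treats references of prescribed margin in the symmetric binary perceptron at small density, under a concentration assumption. We know of no earlier determination of $\alpha_{\rm W}$.

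Several of our tools are borrowed. Planting as a proof device comes from [11], and quiet planting from [12]. Our second moment estimate combines the weighting idea of [8,13] with moment matching as in [14], and is close to the inner bounds of Montanari and Zhou [15]. The self-averaging proof adapts Talagrand's estimate for adding one constraint [16]. The obstruction is a first moment bound on tuples, as in work on overlap gaps [17,18]. The bound for the maximum-margin solution is a random sampling argument in the style of Clarkson and Shor [19].

## IV. Extracting the reference from a circle of solutions

**Theorem 1.** *Let $k\ge k_0$ and $0<\lambda\le \ell-5\ln\ell$. There is a wide sampling measure. W.h.p. its reference has margin at least $\kappa+1/|\kappa|$. The reference is also flat: for each $\delta>0$ there is $q_\delta<1$ such that w.h.p. $\mathcal S(\tilde w,q)\ge\mathcal S_{\max}(q)-\delta$ for all $q\ge q_\delta$.*

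We take the reference on a circle of radius $R/k$, with $R=\ln k/\ell^2$, made entirely of solutions. Such a circle can be planted without changing the law of the patterns, up to a vanishing error in total variation (Appendix B).

In the planted model the limiting entropy landscape is invariant under rotations along the circle. Consider the solutions that dominate the shell at some distance from $\tilde w$. If they lie on the same side of the circle as $\tilde w$, rotating their position gives a region of equal entropy that is farther from $\tilde w$. The profile then cannot decrease, whatever the structure of those solutions may be. It remains to exclude that the far side dominates, and for this moment bounds are accurate enough (Appendix C).

## V. Phase transition: the appearance of empty shells

**Theorem 2.** *Let $k\ge k_0$.*

*(a) If $\lambda\ge\ell+5\ln\ell$, then w.h.p. the following holds for every point $\tilde w$ of the sphere. There is an interval $I\subset(0,3\ell\ln k/k]$ of length $\ell/k$ such that no solution $w$ has $|w-\tilde w|\in I$.*

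*(b) If $\lambda\ge5\ln\ell$, then w.h.p. every connected component of the space of solutions has diameter at most $\ell\ln k/k$.*

The proof is in Appendix D. Together, Theorems 1 and 2(a) give our main result:
$$\boxed{\ \big|\,\alpha_{\rm W}(\kappa)\,\Phi(\kappa)-\ln\ln|\kappa|\,\big|\le5\ln\ln\ln|\kappa|\qquad(\kappa\le-k_0).\ } \tag{4}$$

The double logarithm has a simple heuristic explanation. Constraints decorrelate over a distance $1/k$. The sphere thus holds about $k^N$ independent candidates for the reference, and we can select a local event of probability $e^{-N\ln k}$. A shell of radius $t/k$ holds about $t^N$ candidates, so it contains solutions unaided once $t>e^\lambda$. The smaller radii must be filled by the selection, at a cost of order $\lambda$ per unit of $t$. This is affordable when $\lambda e^\lambda\lesssim\ln k$.

Theorem 2 also limits the picture of Section II. By (a), the presence of neighbours at all distances fails for every solution on all but a vanishing fraction of the satisfiable phase. By (b), for $5\ln\ell\le\lambda\le\ell-5\ln\ell$ wide minima exist although all connected clusters are small. A monotonic profile therefore does not imply an extended cluster.

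## VI. The local entropy of the maximum-margin solution

Let $w_\star$ minimize $\max_\mu\xi^\mu\cdot w$ over the sphere, with ties broken lexicographically.

**Theorem 3.** *Let $k\ge k_0$ and $30\sqrt{\ln\ell/\ell}\le\lambda\le2\ell$. There are deterministic overlaps $q_1>q_2$, both of the form $1-O(\ell/k^2)$, such that w.h.p. $\mathcal S(w_\star,q_1)$ is finite and*
$$\mathcal S(w_\star,q_2)\le\mathcal S(w_\star,q_1)-\lambda/10 .$$

The proof is in Appendix E. The large margin keeps almost all constraints inactive up to a distance $\sqrt{2\ell}/k$. They then become active within a narrow range of distances, over which the volume of the shell grows too little to compensate. The margin that makes $w_\star$ flat is thus also what prevents it from being wide.

The density at which this profile first becomes non-monotonic is smaller than $\alpha_{\rm W}$ by a factor at least of order $\ell^{3/2}/\sqrt{\ln\ell}$. It also lies below the linear programming threshold of [8]. This proves, at large negative margin, the observation of [4] that efficient algorithms cross $\alpha_{\rm LE}$.

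## VII. Conclusions

At large negative margin the following scales appear, in increasing order.

| $\lambda$ | Event |
|---|---|
| at most $30\sqrt{\ln\ell/\ell}$ | the maximum-margin profile becomes non-monotonic |
| $1+o(1)$ | threshold of the linear program [8] |
| at most $5\ln\ell$ | all connected clusters become small |
| $\ell+O(\ln\ell)$ | the last wide minima disappear |
| $(1+o(1))e^{\ell}$ | capacity [8] |

The constant $k_0$ is very large, so our results do not test the numerical values of [4] at moderate margins. We have bounded the maximum-margin threshold only from above. We give no efficient algorithm for finding the reference of Theorem 1, and its profile may contain plateaus. Extending the construction to binary weights would require a substitute for the rotations of the circle.

## References

[1] S. Franz and G. Parisi, J. Phys. I France 5, 1401 (1995).
[2] C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti and R. Zecchina, Phys. Rev. Lett. 115, 128101 (2015).
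[3] C. Baldassi, C. Lauditi, E. M. Malatesta, G. Perugini and R. Zecchina, arXiv:2107.01163.
[4] C. Baldassi, E. M. Malatesta, G. Perugini and R. Zecchina, arXiv:2304.13871.
[5] S. Franz, G. Parisi, M. Sevelev, P. Urbani and F. Zamponi, SciPost Phys. 2, 019 (2017).
[6] B. L. Annesi, E. M. Malatesta and F. Zamponi, arXiv:2410.06717.
[7] B. L. Annesi et al., Phys. Rev. Lett. 131, 227301 (2023).
[8] A. Montanari, Y. Zhong and K. Zhou, arXiv:2110.15824.
[9] B. Huang, M. Sellke and N. Sun, arXiv:2608.29416.
[10] D. Barbier, A. El Alaoui, F. Krzakala and L. Zdeborová, arXiv:2310.02850.
[11] D. Achlioptas and A. Coja-Oghlan, FOCS 2008.
[12] F. Krzakala and L. Zdeborová, Phys. Rev. Lett. 102, 238701 (2009).
[13] D. Achlioptas and Y. Peres, J. Amer. Math. Soc. 17, 947 (2004).
[14] I. Diakonikolas, D. Kane and A. Stewart, FOCS 2017.
[15] A. Montanari and K. Zhou, arXiv:2206.06526.
[16] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. II (Springer, 2011), Ch. 8.
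[17] D. Gamarnik, E. Kızıldağ, W. Perkins and C. Xu, FOCS 2022.
[18] S. Li, T. Schramm and K. Zhou, arXiv:2408.00796.
[19] K. Clarkson and P. Shor, Discrete Comput. Geom. 4, 387 (1989).
[20] E. Nelson, J. Funct. Anal. 12, 211 (1973).
[21] Z. Šidák, J. Amer. Statist. Assoc. 62, 626 (1967).

## Appendix A: Standard facts

We write $\gamma$ for the standard Gaussian measure, and normalize measures on spheres to have mass one. The constants $c,C>0$ are absolute unless stated otherwise. Inequalities are meant for $k$ large and then $N$ large.

**Tails.** The ratio $-H'/H$ is increasing, and lies in $[x,x+1]$ at $x\ge0$. Hence, for $a\ge0$ and $x'\ge x\ge0$,
$$H(x-a)\le e^{a(x+1)}H(x),\qquad H(x')\le e^{-(x'^2-x^2)/2}H(x), \tag{A1}$$
and $2H(x)\le e^{-x^2/2}\le\sqrt{2\pi}(x+1)H(x)$. Also, w.h.p. $\max_\mu|\xi^\mu|^2\le(1+o(1))N$.

**Spheres.** For $u$ uniform on the unit sphere of $\mathbb R^n$ and $x\ge0$, $\mathbb P(u_1>x)\le e^{-nx^2/2}$. For fixed $r\le1$ and large $n$, the cap of points within distance $r$ of a given point has measure between $2(r/2)^n$ and $r^{n-1}$.

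**Hypercontractivity** [20]. If $h=\sum_jh_j$ is the Hermite decomposition of $h\in L^2(\gamma)$ and $0\le\rho\le1$, then
$$\sum_j\rho^j\|h_j\|_2^2\le\|h\|_{1+\rho}^2. \tag{A2}$$
By Cauchy–Schwarz, $\rho$-correlated standard Gaussian vectors $z,z'$ satisfy
$$\mathbb P(z\in A,\ z'\in B)\le(\gamma(A)\gamma(B))^{1/(1+\rho)}. \tag{A3}$$

**Šidák's inequality** [21]. For a centered Gaussian vector $X$, $\mathbb P(|X_\mu|\le b_\mu\ \forall\mu)\ge\prod_\mu\mathbb P(|X_\mu|\le b_\mu)$.

**Capacity** [8,15]. If $k$ is large and $\alpha H(k)\ge2\ln k$, then w.h.p. (1) has no solution. We use this only for Theorem 3.

## Appendix B: Quiet planting

In this appendix $n\in\{1,3\}$. We first remove a small set from a Gaussian law without changing its first two moments.

**Lemma 4.** *If $A\subset\mathbb R^n$ has small enough measure $p=\gamma(A)$, there is a function $r$ vanishing on $A$, with $\|r\|_\infty\le p^{3/4}$, such that $h=r-\mathbf 1_A$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most 2. The function $r$ has every orthogonal symmetry of $A$.*

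*Proof.* Let $B=\{|z|\le1\}\setminus A$. For small $p$, the form $\int_B\chi^2d\gamma$ is uniformly positive definite on polynomials $\chi$ of degree at most 2. So there is a unique such polynomial $\chi_A$ with $\int_B\chi_A\chi\,d\gamma=\int_A\chi\,d\gamma$ for all $\chi$. By Hölder's inequality $|\int_A\chi\,d\gamma|\le\|\chi\|_{10}\,p^{9/10}$. Thus $r=\chi_A\mathbf 1_B$ satisfies $\|r\|_\infty\le Cp^{9/10}\le p^{3/4}$. The symmetries follow from uniqueness. ∎

We set $f_A=1+h$. This is a probability density with respect to $\gamma$. It vanishes on $A$ and is within $p^{3/4}$ of $1$ elsewhere.

**Lemma 5.** *Fix $b\ge b_0$, a large absolute constant, and $0<\Lambda\le\ln b-2\ln\ln b$. The following hold as $N\to\infty$, uniformly in the sets and thresholds.*

*(a) Let $A_\mu\subset\mathbb R^n$ have measures $p_\mu\le e^{-b^2/2}$ with $\sum_\mu p_\mu\le\Lambda N$. Let $U$ be a uniform $N\times n$ matrix with orthonormal columns, and put $Z=\mathbb E_U\prod_\mu f_{A_\mu}(U^T\xi^\mu)$. Then $\mathbb E(Z-1)^2\to0$.*

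*(b) Let $b_\mu\ge b$ be deterministic, with $\sum_\mu H(b_\mu)\le\Lambda N$. W.h.p. the unit vectors $u$ satisfying $\xi^\mu\cdot u\le b_\mu$ for all $\mu$ have measure at least $(2N)^{-1}\exp[-\Lambda(1+e^{-b^2/4})N]$.*

*Proof.* (a) We have $\mathbb EZ=1$. Take independent copies $U,U'$, and put $Q=U^TU'$ and $\rho=\|Q\|_{\rm op}$. The Gaussian vectors $U^T\xi$ and $U'^T\xi$ have cross-covariance $Q$. Conditional expectation from one to the other preserves Hermite degree and has norm at most $\rho^j$ in degree $j$. Therefore, with $h_\mu=f_{A_\mu}-1$,
$$\mathbb EZ^2\le\mathbb E\exp\sum_\mu\Gamma_\mu(\rho),\qquad \Gamma_\mu(\rho)=\sum_{j\ge3}\rho^j\|(h_\mu)_j\|_2^2 .$$
The corner $Q$ of a Haar orthogonal matrix has density $c_N\det(I-Q^TQ)^{(N-2n-1)/2}$ on $\{\rho\le1\}$, with $c_N=O(N^{n^2/2})$. Put $T=b^2/2$ and $\eta=(\ln T)/T$.

For $\rho\le1-\eta$, inequality (A2) gives
$$\Gamma_\mu(\rho)\le8\rho^3\,\Gamma_\mu(1-\eta)\le8\rho^3\big(p_\mu^{1/(2-\eta)}+p_\mu^{3/4}\big)^2\le32\rho^3p_\mu^{1+\eta/2}.$$
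Hence $\sum_\mu\Gamma_\mu(\rho)\le32\rho^3\Lambda NT^{-1/2}\le N\rho^3/8$. The matrix $X=\sqrt NQ$ has density at most $Ce^{-\|X\|_F^2/4}$. Moreover $N\rho^3\le\|X\|_F^2$, and $N\rho^3\to0$ at fixed $X$. By dominated convergence, $\mathbb E[e^{N\rho^3/8}-1]\to0$.

For $\rho>1-\eta$ we use
$$\sum_\mu\Gamma_\mu(\rho)\le\sum_\mu\|h_\mu\|_2^2\le\sum_\mu(p_\mu+p_\mu^{3/2})\le\Lambda(1+e^{-b^2/4})N. \tag{B1}$$
This event has probability at most $e^{o(N)}(2\eta)^{N/2}$, and $\frac12\ln(2\eta)\le-\ln b+\frac12\ln(8\ln b)$. By the bound on $\Lambda$, its contribution is exponentially small. Thus $\mathbb EZ^2\to1$.

(b) Take $n=1$ and $A_\mu=(b_\mu,\infty)$. The weight $W(u)=\prod_\mu f_{A_\mu}(\xi^\mu\cdot u)$ vanishes unless $u$ satisfies all the constraints. By (B1), $\mathbb EW(u)^2\le K:=\exp[\Lambda(1+e^{-b^2/4})N]$. So the part of $Z=\mathbb E_uW(u)$ coming from $\{W>NK\}$ has mean at most $1/N$. By (a), the remaining part is w.h.p. at least $1/2$. It is also at most $NK$ times the measure in question. ∎

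## Appendix C: The landscape around the planted circle

Here we prove Theorem 1.

### 1. The sampling measure

Put $R=\ln k/\ell^2$, $\varepsilon=R/k$ and $k'=k-1/k$. The hypothesis reads
$$\lambda\le\ln R-3\ln\ell. \tag{C1}$$
In $\mathbb R^3$ define
$$x(\varphi)=(\sqrt{1-\varepsilon^2},\ \varepsilon\cos\varphi,\ \varepsilon\sin\varphi),\qquad x=x(0),$$
$$A=\{z:\max_\varphi|z\cdot x(\varphi)|>k'\}\cup\{z:|z|>2k\}.$$
The set $A$ is invariant under $z\mapsto-z$ and under rotations about the first axis.

Under $\gamma$, the process $z\cdot x(\varphi)$ is stationary with unit variance, and its derivative has variance $\varepsilon^2$. By Rice's formula, its mean number of upcrossings of $k'$ in one period is $\varepsilon e^{-k'^2/2}\le7RH(k)$. Since $H(k')\le3H(k)$,
$$p:=\gamma(A)\le(14R+6)H(k)+\gamma(|z|>2k)\le15RH(k)\le e^{-k^2/3}. \tag{C2}$$

Given the patterns, draw an $N\times3$ frame $U$ with density $Z^{-1}\prod_\mu f_A(U^T\xi^\mu)$, or arbitrarily if $Z=0$. The reference is $\tilde w=Ux$.

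Lemma 5(a) applies with $b=k/2$ and $\Lambda=15R\lambda\le15\ln k/\ell$. So the joint law of $(U,\xi)$ is within $\mathbb E|Z-1|=o(1)$, in total variation, of the following *planted model*. The frame $U$ is uniform, the projections $z^\mu=U^T\xi^\mu$ are i.i.d. with law $f_A\gamma$, and the orthogonal components $g^\mu\in\mathbb R^{N-3}$ are independent standard Gaussians.

We work in this model from now on, with $U$ given by the first three coordinates. Since $z^\mu\notin A$, the reference satisfies (1) with threshold $k'$. This is the claim about its margin.

Write $w=(y,\sqrt{1-|y|^2}\,u)$, with $y\in\mathbb R^3$ and $|u|=1$. Then $w$ is a solution exactly when
$$g^\mu\cdot u\le b_\mu(y):=\frac{k-z^\mu\cdot y}{\sqrt{1-|y|^2}}\qquad\text{for all }\mu .$$
Let $v(y)$ be the measure of these $u$, and let $\mathcal D_q=\{y:|y|\le1,\ y\cdot x=q\}$. The fraction $V(\tilde w,q)$ is a weighted average of $v$ over the disc $\mathcal D_q$. Explicitly,
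$$e^{N\mathcal S(\tilde w,q)}=\frac{N-3}{2\pi}(1-q^2)^{3/2}\int_{\mathcal D_q}(1-|y|^2)^{(N-5)/2}\,v(y)\,dy. \tag{C3}$$
Fix a truncation level $L\ge\ln k+\lambda+2$ and set
$$\sigma_N(y)=\max\Big\{\tfrac12\ln(1-|y|^2)+\tfrac1N\ln v(y),\ -L\Big\}.$$

### 2. Self-averaging

**Lemma 6.** *Every sequence $N\to\infty$ has a subsequence along which $\sigma_N$ converges in probability, uniformly on the closed unit ball, to a deterministic continuous function $\psi$. This function is even and invariant under rotations about the first axis.*

*Proof.* Constants in this proof may depend on $k,\alpha,L$. Where $1-|y|^2\le e^{-2L}$ we have $\sigma_N=-L$. On the rest of the ball, because $|z^\mu|\le2k$, the thresholds $b_\mu(y)$ are uniformly Lipschitz and bounded in modulus by a constant $B-1$.

For $|\eta|\le1$, let $F(y,\eta)$ be $\max\{N^{-1}\ln v(y),-L\}$ computed with all thresholds shifted by $\eta$. We show that, uniformly in $y$,
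$$\operatorname{Var}F(y,\eta)\le C/N,\qquad \lim_{\eta\downarrow0}\limsup_{N\to\infty}\mathbb E[F(y,\eta)-F(y,-\eta)]=0. \tag{C4}$$
This suffices. Indeed, $F(y,-\eta)\le F(y',0)\le F(y,\eta)$ for $|y-y'|\le c\eta$, so a finite net and the Arzelà–Ascoli argument give the convergence. The symmetries hold for the law of $\sigma_N(y)$ by Lemma 4, and hence for $\psi$.

To prove (C4), delete one constraint, with Gaussian part $g$. If the remaining feasible set has measure at most $e^{-LN}$, that constraint does not affect $F$. Otherwise let $\nu$ be the uniform law on this set, and put
$$X=\nu\{u:g\cdot u\le-B\},\qquad\Delta=\min\{\ln(1/X),\ LN\}.$$
Restoring the constraint lowers $NF$ by at most $\Delta$.

Every cap of radius $r=e^{-L-2}$ has $\nu$-mass at most $e^{-N}$. So $j$ independent samples $u_i$ from $\nu$ are pairwise $r$-separated, except with probability $j^2e^{-N}$. For separated samples, Sudakov's minoration gives $\mathbb E\max_i(-g\cdot u_i)\ge cr\sqrt{\ln j}$. Gaussian concentration then bounds by $Cj^{-c}$ the probability that all $g\cdot u_i$ exceed $-B$. Hence, for $j\ge2$,
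$$\tfrac14\,\mathbb P(X\le1/j)\le\mathbb E(1-X)^j\le Cj^{-c}+j^2e^{-N}.$$
Taking $j=\lfloor e^{\min(s,N/3)}\rfloor$ and using $\Delta\le LN$, we get $\mathbb P(\Delta>s)\le Ce^{-cs}$ for all $s\ge0$. The Efron–Stein inequality now gives $\operatorname{Var}(NF)\le CP$, which is the first part of (C4).

For the second part, move the shifts from $-\eta$ to $\eta$ one constraint at a time. One step raises $NF$ by at most $\min\{\Delta,Y/X\}$, where $Y=\nu\{u:|g\cdot u-b_\mu(y)|\le\eta\}$ has mean at most $\eta$. The mean increase is thus at most $\sqrt\eta+\mathbb E[\Delta;X<\sqrt\eta]$, which is at most $C\eta^c$ for large $N$. Summing over the $P$ steps completes the proof. ∎

It is enough to prove Theorem 1 along such subsequences. Let $M(q)=\max_{\mathcal D_q}\psi$, an even continuous function. From (C3),
$$\sup_{|q|<1}\big|\max\{\mathcal S(\tilde w,q),-L\}-M(q)\big|\to0\quad\text{in probability}. \tag{C5}$$
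For the upper bound, the integrand in (C3) is at most $e^{5L+N\sigma_N(y)}$. The lower bound matters only when $M(q)$ exceeds $-L$ by a fixed amount. In that case $1-q^2\ge e^{-2L}$, and we integrate over a neighbourhood of fixed size of a maximizer.

### 3. Two bounds on the limit

We use the rescaled distances $t=k\sqrt{1-q^2}$ and $\tau=k\sqrt{1-|y|^2}$.

*Lower bound.* If $t\ge R/2$, then
$$\psi(qx)\ge\underline\psi:=\ln(t/k)-\lambda-2\lambda e^{-t^2/16}>-L+1. \tag{C6}$$
To see this, note that $b_\mu(qx)\ge k(1-|q|)/\sqrt{1-q^2}\ge t/2$. If $z^\mu$ were Gaussian, the mean of $H(b_\mu(qx))$ would be $H(k)$. Since $f_A\le1+e^{-k^2/4}$, w.h.p.
$$\sum_\mu H(b_\mu(qx))\le\Lambda(N-3),\qquad\Lambda=\lambda(1+2e^{-k^2/4}).$$
By (C1), $\Lambda\le\ln b-2\ln\ln b$ for $b=t/2\ge R/4$. Lemma 5(b), applied conditionally on the $z^\mu$, gives (C6).

*Upper bound.* For every $y$,
$$\psi(y)\le\max\{\overline\psi,-L\},\qquad\overline\psi:=\ln(\tau/k)-\lambda\big(1-16Re^{-\tau^2/8}\big)_+. \tag{C7}$$
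Fix $u$. For a Gaussian pattern, $\xi\cdot w$ has the same joint law with $z$ as one coordinate of a $|y|$-correlated copy of $z$. So (A3) and (C2) give
$$\mathbb P(\xi\cdot w>k,\ z\in A)\le15R\,H(k)^{2/(1+|y|)}\le15R\,H(k)\,e^{-\tau^2/8}.$$
Outside $A$ we have $f_A\ge1-e^{-k^2/4}$. A planted pattern is therefore violated by $w$ with probability at least $\omega=H(k)(1-16Re^{-\tau^2/8})_+$. Thus $\mathbb Ev(y)\le e^{-P\omega}$, and Markov's inequality gives (C7).

### 4. Monotonicity

**Lemma 7.** *$M$ is non-increasing on $[e^{-k},1)$.*

*Proof.* Let $q\in[e^{-k},1)$. We first show that every maximizer of $\psi$ on $\mathcal D_q$ has $y_2>0$.

Take $y\in\mathcal D_q$ with $y_2\le0$. The vector $y-qx$ is orthogonal to $x$, and its second coordinate is at most $-q\varepsilon$. Hence
$$0\le\tau^2\le t^2-q^2R^2 .$$
If $q\ge1/2$ this forces $t\ge R/2$, and if $q<1/2$ then $t\ge k/2$. So $s:=t/R\ge1/2$ and (C6) applies. Since $qx\in\mathcal D_q$, it suffices to show $\overline\psi<\underline\psi$.

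If $\tau\le te^{-\lambda-1}$, then $\overline\psi\le\ln(t/k)-\lambda-1<\underline\psi$.

Otherwise (C1) gives $\tau\ge s\ell^3/e$. Using $R\le e^\ell$, $\lambda\le\ell$ and $s\ge1/2$, we obtain
$$\underline\psi-\overline\psi\ \ge\ \ln\frac t\tau-16\lambda Re^{-\tau^2/8}-2\lambda e^{-t^2/16}\ \ge\ \frac{q^2}{2s^2}-e^{-\ell s^2}.$$
For $q\ge1/2$ this is positive, because $s^2e^{-\ell s^2}\le1/\ell$. For $q<1/2$ we have $k/(2\ln k)\le s\le k$, so $s^2e^{-\ell s^2}<e^{-2k}/2\le q^2/2$, and it is again positive.

Now rotate a maximizer $y$ about the first axis until its second coordinate vanishes. The value of $\psi$ does not change, while $y\cdot x$ passes through all of $[q-\varepsilon y_2,q]$. So $M\ge M(q)$ on a nontrivial interval to the left of every $q\in[e^{-k},1)$.

Suppose $e^{-k}\le q'<q$ and $M(q')<M(q)$. By continuity there is a smallest point of $[q',q]$ at which $M\ge M(q)$, and it exceeds $q'$. This contradicts the previous paragraph. ∎

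### 5. Flatness and end of the proof

Fix $\delta\in(0,1)$. Choose $b\ge2k$ with $3\alpha H(b)\le\delta$, and define $q_\delta>0$ by $\sqrt{1-q_\delta^2}=1/(2kb)$. For $|q|\ge q_\delta$ and $y\in\mathcal D_q$,
$$z^\mu\cdot y\le k'+2k\sqrt{1-q^2}\le k-\frac1{2k},$$
so $b_\mu(y)\ge b$. Apply Lemma 5(b) once, with all thresholds equal to $b$ and $\Lambda=2\alpha H(b)$. It shows that w.h.p. $v(y)\ge e^{-\delta N}$ for all these $y$ simultaneously. Hence
$$\mathcal S(\tilde w,q)\ge\mathcal S_{\max}(q)-\delta\qquad\text{for all }|q|\ge q_\delta. \tag{C8}$$
This is the flatness claim. Since $\mathcal S\le\mathcal S_{\max}$, it also gives (3) when $q'\ge q_\delta$.

Now take $L$ large enough that also $L\ge2-\mathcal S_{\max}(q_\delta)$. By (C5) and (C8), $M(q_\delta)\ge-L+1$. This bound extends to $[e^{-k},q_\delta]$ by Lemma 7, to $[0,e^{-k}]$ by (C6), and to $[-q_\delta,0]$ by evenness.

By (C5), w.h.p. the truncation is therefore inactive on $[-q_\delta,q_\delta]$. With (C8), this gives $V(\tilde w,q)>0$ for every $q$. Finally, for $e^{-k}\le q'\le q_\delta$ and $q\ge q'$,
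$$\mathcal S(\tilde w,q')\ge M(q')-\delta/2\ge M(q)-\delta/2\ge\mathcal S(\tilde w,q)-\delta .$$
This proves Theorem 1. ∎

## Appendix D: Empty shells and small clusters

### 1. Counting nearly tight constraints

We say that a pattern has *gap* $\theta$ at $w$ if $\xi\cdot w=k-\theta/k$.

**Lemma 8.** *W.h.p., for every unit vector $w$ and every integer $j\ge0$, the number of patterns with gap at most $j$ is less than*
$$n_j=N\big(12\lambda e^{(1+1/k)j}+8\ln k\big).$$

*Proof.* For $j>k^2$, (A1) gives $n_j>P$. Let $j\le k^2$, and suppose some $w$ has at least $n_j$ such patterns.

Draw $w'=qw+\sqrt{1-q^2}\,u$ uniformly from the cap of radius $k^{-2}$ around $w$. Each of these patterns satisfies $\xi\cdot w'\ge k-j/k-k^{-3}-k^{-2}|\xi\cdot u|$, and $\mathbb E_u(\xi\cdot u)^2\le2$. So it has gap at most $j+1$ at $w'$ with probability at least $3/4$. On at least half of the cap, a set of measure at least $k^{-3N}$, there are then $n_j/2$ or more patterns with gap at most $j+1$.

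For a fixed $w'$, Chernoff's bound and (A1) bound the probability of the last event by
$$\exp\big[2PH(k-(j+1)/k)-n_j/2\big]\le k^{-4N}.$$
Markov's inequality for the measure of such $w'$, and a union bound over $j\le k^2$, finish the proof. ∎

### 2. Forbidden configurations

Put $m=\lceil\ln k\rceil$.

**Proposition 9.** *Let $\ell\le D\le5m\ell$ and $\lambda\ge\ln D+3\ln\ell$. W.h.p. there are no solutions $w_1,\dots,w_m$, at mutual distances at least $\ell/k$, such that each $w_i$ with $i\ge2$ is within $D/k$ of an earlier one.*

*Proof.* Adding patterns only removes solutions, so we may assume $\lambda=\ln D+3\ln\ell\le2\ell$. Put $k_+=k+1/(k\ell)$.

We first thicken each solution into a set of positive measure. Let $w$ be a solution, and draw $w'=qw+\sqrt{1-q^2}\,u$ uniformly from the cap of radius $1/(k\ell^2)$ around it. For a pattern with gap $\theta\ge0$ at $w$, the inequality $\xi\cdot w'>k_+$ requires $\xi\cdot u>\ell+\theta\ell^2/2$. This has probability at most $e^{-\ell^2/4-3\theta}$. By Lemma 8, the mean number of patterns with $\xi\cdot w'>k_+$ is at most
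$$\sum_{j\ge0}n_{j+1}e^{-\ell^2/4-3j}\le CNe^{\ell-\ell^2/4}\le\frac N{2m}.$$
So on at least half of the cap there are at most $N/m$ such patterns.

Call a tuple $(w_1',\dots,w_m')$ *admissible* if its mutual distances are at least $\ell/(2k)$ and each point after the first is within $2D/k$ of an earlier one. Call it *good* if, in addition, at most $N$ patterns have $\max_i\xi\cdot w_i'>k_+$. If a tuple as in the statement exists, the good tuples have measure at least $(2k\ell^2)^{-mN}$.

We now bound the expected measure of the good tuples. The admissible ones have measure at most $m!\,(2D/k)^{(m-1)(N-1)}$. Fix one of them. Any two of its points have overlap $\rho\le1-\ell^2/(8k^2)$. By (A1), a pattern exceeds $k_+$ at both with probability at most
$$H\big(k_+\sqrt{2/(1+\rho)}\big)\le e^{-\ell^2/32}H(k_+).$$
Also $H(k_+)\ge(1-2/\ell)H(k)$. By Bonferroni's inequality, the probability $\omega$ that a pattern exceeds $k_+$ somewhere on the tuple satisfies
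$$\alpha\omega\ge m\lambda(1-3/\ell)\ge m(\lambda-6).$$
By Chernoff's bound, the tuple is good with probability at most
$$e^{\ell N-P\omega(1-e^{-\ell})}\le e^{N[\ell-m(\lambda-7)]}.$$

By Markov's inequality, the good tuples reach measure $(2k\ell^2)^{-mN}$ with probability at most $e^{N(E+o(1))}$, where
$$E=\ell-m(\lambda-7)+(m-1)\ln\frac{2D}k+m\ln(2k\ell^2)\le m\big[\ln(4D\ell^2)+9-\lambda\big].$$
Here we used $\ell+\ln k\le2m$. The last bracket equals $\ln4+9-\ln\ell$, which is negative. ∎

### 3. Proof of Theorem 2

(a) Suppose that for some $\tilde w$ and every $i=1,\dots,m$ there is a solution $w_i$ with $|w_i-\tilde w|\in[2i\ell/k,(2i+1)\ell/k]$. Their mutual distances lie between $\ell/k$ and $5m\ell/k$. This contradicts Proposition 9 with $D=5m\ell$, since $\ln D+3\ln\ell\le\ell+5\ln\ell$. So one of these intervals contains no solution distance, and all of them lie in $(0,3\ell\ln k/k]$.

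(b) Suppose a component contains points $w_1,w$ with $|w-w_1|>(m-1)\ell/k$. We choose $w_2,\dots,w_m$ in the component, each at distance exactly $\ell/k$ from the set of its predecessors. Connectedness makes each choice possible, because before each choice $w$ is farther than $\ell/k$ from that set. This contradicts Proposition 9 with $D=\ell$. ∎

## Appendix E: The landscape around the maximum-margin solution

### 1. An annealed bound

Let $k_\star=\max_\mu\xi^\mu\cdot w_\star$. The next bound holds for all values of the parameters, although $w_\star$ depends on the patterns.

**Proposition 10.** *Fix $q$ and a number $k_-$. For unit vectors $e,e'$ of overlap $q$, let $\omega=\mathbb P(\xi\cdot e\le k_-,\ \xi\cdot e'>k)$. Then for every $n\ge1$,*
$$\mathbb E\big[V(w_\star,q)\,\mathbf 1\{k_\star\ge k_-\}\big]\le\binom{P+n}n^{-1}\omega^{-n}.$$

*Proof.* Draw $P+n$ patterns, and then a uniform point $w$ at overlap $q$ with their maximum-margin configuration. By exchangeability, the probability that $w$ violates exactly the last $n$ constraints is at most $\binom{P+n}n^{-1}$.

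Let $w_\star$ and $k_\star$ refer to the first $P$ patterns. If $k_\star\ge k_-$ and the last $n$ patterns satisfy $\xi\cdot w_\star\le k_-$, adding them does not change the maximum-margin configuration. Integrating over the last $n$ patterns first, we see that the same probability is at least $\omega^n\,\mathbb E[V(w_\star,q)\mathbf 1\{k_\star\ge k_-\}]$. ∎

For $n=\lfloor P\omega\rfloor$ the bound is at most $n!/n^n=e^{-P\omega+o(N)}$. So, if $k_\star\ge k_-$ w.h.p., then w.h.p.
$$N^{-1}\ln V(w_\star,q)\le-\alpha\omega+o(1). \tag{E1}$$

### 2. Proof of Theorem 3

Let $a=\ell-\ln\lambda$, so that $\lambda e^a=\ln k$ and $a/\ell\to1$ as $k\to\infty$. In this appendix define $k_\pm$ by
$$\alpha H(k_-)=2\ln k,\qquad\alpha H(k_+)=\tfrac12\ln k.$$
By (A1), both equal $k-(a+O(1))/k$. The capacity bound of Appendix A and Lemma 5(b) give $k_-\le k_\star\le k_+$ w.h.p. Set
$$t_2=\sqrt{2a},\qquad t_1=t_2-7\sqrt{\ln\ell},\qquad q_i=\sqrt{1-t_i^2/k^2}.$$

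*The outer shell.* Take $q=q_2$ in Proposition 10. Conditionally on $\xi\cdot e'>k$, write $\xi\cdot e'=k+Y/k$. Then $\mathbb P(Y>s)\le e^{-s}$, and for an independent standard Gaussian $G$,
$$\xi\cdot e=q_2\,\xi\cdot e'+t_2G/k\le k-(a-Y-t_2G)/k .$$
The right side is at most $k_-$ when $t_2G\le-Y-C$. The probability of this tends to $1/2$ as $k\to\infty$. Thus $\omega\ge H(k)/3$, and (E1) gives w.h.p.
$$\mathcal S(w_\star,q_2)\le\ln(t_2/k)-\lambda/3+o(1). \tag{E2}$$

*The inner shell.* For a unit vector $u\perp w_\star$, the point $q_1w_\star+(t_1/k)u$ is a solution if $u$ belongs to
$$\mathcal K=\{u\perp w_\star:|\xi^\mu\cdot u|\le b_\mu\ \forall\mu\},\qquad b_\mu=\frac k{t_1}\,(k-q_1\,\xi^\mu\cdot w_\star).$$

Group the patterns by the integer part $j$ of their gap at $w_\star$. Since $k_\star\le k_+$, only values $j\ge a-C$ occur. By Lemma 8, group $j$ has at most $CN\lambda e^{(1+1/k)j}$ members. Put $s_j=j/t_1-t_1/2$. In group $j$,
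$$b_\mu\ge q_1(s_j+t_1),\qquad j=\frac{(s_j+t_1)^2-s_j^2}2,\qquad s_j\ge t_2-t_1-\frac C{t_1}\ge6\sqrt{\ln\ell}.$$

Now fix the patterns and put $\eta=\ell^{-2}$. Let $u$ be Gaussian in $w_\star^\perp$, with variance $(1+\eta)/N$ per coordinate. Then $\mathbb P(|\xi^\mu\cdot u|>b_\mu)\le e^{-b_\mu^2/(2+4\eta)}\le1/2$. Moreover,
$$\Big(1+\frac1k\Big)j-\frac{q_1^2(s_j+t_1)^2}{2+4\eta}\le-\frac{s_j^2}2+2\eta(s_j+t_1)^2\le1-\frac{s_j^2}4 .$$
The $s_j$ are spaced by $1/t_1$, so
$$\sum_\mu\mathbb P(|\xi^\mu\cdot u|>b_\mu)\le CN\lambda\sum_je^{-s_j^2/4}\le CN\lambda\,t_1\,\ell^{-9}\le\ell^{-7}N .$$

Šidák's inequality gives $\mathbb P(u\in\mathcal K)\ge e^{-2\ell^{-7}N}$, whereas $\mathbb P(|u|<1)\le e^{-c\ell^{-4}N}$. If $u\in\mathcal K$ and $|u|\ge1$, then $u/|u|\in\mathcal K$. Since $u/|u|$ is uniform, w.h.p.
$$\mathcal S(w_\star,q_1)\ge\ln(t_1/k)-3\ell^{-7}. \tag{E3}$$

Finally, $\ln(t_2/t_1)\le5\sqrt{\ln\ell/\ell}\le\lambda/6$. Combining (E2) and (E3), w.h.p.
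$$\mathcal S(w_\star,q_2)-\mathcal S(w_\star,q_1)\le-\lambda/6+3\ell^{-7}+o(1)\le-\lambda/10 .$$
This proves Theorem 3. ∎
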